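# Transitions and Mixability: The Hardness of Prediction with Expert Advice under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prediction with $N$ experts over $T$ rounds when each outcome reaches the learner only through a channel. The main case is an $\epsilon$-locally private mechanism, $\epsilon\le1$, which the learner designs afresh in each round. The loss is arbitrary, and none of our constants depends on it or on the number $n$ of outcomes. The main results are:

- For any family of such mechanisms and all $N$ and $T$, a formula in one-round quantities gives the minimax regret within a factor $O(\log\log N)$.
- Under $\epsilon$-local privacy, regret bounded in $T$ is possible exactly when the Bayes risk is smooth in total variation. With smoothness constant $M$, the regret is then at least of order $M\ln N/\epsilon^2$ and at most of order $MN/(\epsilon^2\ln N)$. Both extremes are attained. Logarithmic growth is characterized by domination of the loss by kernel scores.
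- For log loss the minimax regret is of order $\epsilon^{-1}\sqrt{T\min(N,n)\ln(e+N/n)}$, whenever this is at most $T$.
- For a fixed channel, by contrast, the regret over an unbounded horizon is exactly $\ln N/\beta$ for an explicit $\beta$. Consequently regret orders channels by the less noisy order.

## 1 Introduction

When outcomes are observed exactly, constant regret is governed by mixability. A $\beta$-mixable loss admits regret $\ln N/\beta$ over any horizon (Vovk, 1998; Haussler et al., 1998), and $\beta$ compares the curvature of the Bayes risk with that of Shannon entropy (van Erven et al., 2012).

The thesis of Kamalaruban (2018) treats two subjects separately. Its Chapter 3 models noise and privacy as a transition placed between the data and the learner, and proposes the contraction coefficient of that transition as a measure of the damage. The support for this proposal consists of lower bounds. Its Chapter 4 compares mixability with exp-concavity under a link function. Together they raise the question addressed here: *what takes the place of mixability when outcomes pass through a transition, and what does the transition cost?*

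For a fixed transition the classical picture survives, and the contraction coefficient gives exactly the smallest possible cost. For local privacy the picture changes in two ways. Constant regret becomes equivalent to the thesis's criterion for exp-concavity under the canonical link. Also, the dependence on the number of experts need not be logarithmic, and can be as large as $N/\ln N$.

**Noise and privacy.** Prediction from noisy binary outcomes is studied by Weissman and Merhav (2001), and from noisy losses by Resler and Mansour (2019). Van Rooyen and Williamson (2018) treat corrupted labels in the batch setting.

Measuring private information by the variance of a bounded test function goes back to Kasiviswanathan et al. (2011) and Duchi et al. (2013). Edmonds et al. (2020) relate non-interactive private estimation to factorization through Hilbert space. Gopi et al. (2020) show that private selection among $N$ hypotheses needs order $N$ samples. Jacobsen and Fawaz (2025) give locally private algorithms for the experts problem.

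The closest rate is due to Sima et al. (2024). For log loss on an unbounded alphabet, with outcomes drawn from one of the experts, they obtain $\sqrt{NT}/\epsilon$ up to polylogarithmic factors. Theorem 12 removes those factors, allows arbitrary outcomes, and determines the dependence on the alphabet.

**General regret bounds.** Our upper bounds start from the duality between information ratios and adversarial regret (Lattimore and György, 2021; Xu and Zeevi, 2023). The corresponding lower bounds of Foster et al. (2022), and of Chen and Rakhlin (2025) for privacy, leave a gap involving the logarithm of the class size. Lattimore (2022) determines the exponent of $T$ for finitely many actions. The dependence on $N$ is our main concern. To capture it we use a separate coefficient for each scale of the posterior weights.

**Outline.** Section 2 defines the game. Section 3 solves the case of a fixed channel. Section 4 proves the general formula, Section 5 characterizes constant regret, and Section 6 treats two examples. Section 7 concludes. Omitted proofs are in Section 8.

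## 2 Preliminaries and Background

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, let $\Delta^n$ be the probability simplex, and let $e_y$ be its vertices. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Always $N\ge2$ and $K=\lceil\log_2N\rceil$.

A *channel* $W:[n]\rightsquigarrow\mathcal Z$ is a Markov kernel into a finite set. It is *$\epsilon$-private* if $W(z|y)\le e^\epsilon W(z|y')$ for all $z,y,y'$.

### 2.2 Losses and Ensembles

A loss is any map $\ell:\mathcal A\to[0,\infty)^n$ on a nonempty action set. Put
$$L(p)=\inf_a\langle p,\ell(a)\rangle,\qquad \Delta\ell(p,a)=\langle p,\ell(a)\rangle-L(p).$$
The Bayes risk $L$ is concave and upper semicontinuous on a polytope, and hence continuous (Rockafellar, 1970, Theorem 10.2).

An *ensemble* is a finite list of points $p_i\in\Delta^n$ with weights $w_i\ge0$. Write $|w|$ for its mass and $\bar p$ for its mean. It is *uniform* if its weights are equal and sum to one. Its *gap* is
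$$G=\inf_a\sum_iw_i\,\Delta\ell(p_i,a)=|w|L(\bar p)-\sum_iw_iL(p_i).\tag{1}$$
The gap is homogeneous and nondecreasing in the weights. It also obeys a *chain rule*: if the points are divided into groups, then $G$ is the sum of the gaps of the groups and the gap of the group means, weighted by the group masses.

### 2.3 Constrained Game of Prediction with Expert Advice

Fix a nonempty family $\mathcal W$ of channels. In each round $t=1,\dots,T$:

- the adversary announces advice $a_t^1,\dots,a_t^N\in\mathcal A$ and secretly chooses $y_t\in[n]$;
- the learner chooses an action $A_t$ and a channel $W_t\in\mathcal W$;
- $A_t$, $W_t$ and a signal $Z_t\sim W_t(\cdot|y_t)$ become public.

Both players may use the past and may randomize, with finite support. The minimax regret is
$$R(T,N)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_i\ \mathbb E\sum_{t\le T}\big[\ell_{y_t}(A_t)-\ell_{y_t}(a_t^i)\big],\qquad R(N)=\sup_TR(T,N).$$

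All our upper bounds use the following form of the duality of Lattimore and György (2021).

**Lemma 1.** *Let $\Psi:\Delta^N\to[0,\infty)$ be concave and continuous, and let $g\ge0$. Suppose that for every ensemble of $N$ points and mass one there is a random $W\in\mathcal W$ with*
$$G\le g+\Psi(w)-\mathbb E\Psi(w').$$
*Here $w'$ is the posterior of $i\sim w$ given $W$ and $Z\sim Wp_i$. Then $R(T,N)\le gT+\max\Psi$.*

All our lower bounds use a *Bayesian adversary*, which secretly draws $\theta$ uniformly from $[N]$. In each round it assigns points $p_i$ to the experts as a function of the public history. Expert $i$ advises an almost optimal action for $p_i$, and the outcome is drawn from $p_\theta$. The adversary may also publish information about $\theta$. It *stops* by giving all experts the same point from then on.

Let $w$ be the current posterior of $\theta$. Given the history, the learner's choice is independent of $\theta$. By (1), its expected regret to $\theta$ in this round is at least the gap of $(w,p)$, up to an error that can be made arbitrarily small. It therefore suffices to bound the expected sum of the gaps from below.

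If the learner uses $W$, then $H(w)$ falls in expectation by
$$I=H(W\bar p)-\sum_iw_iH(Wp_i)\le\sum_iw_i\,\mathrm{KL}(Wp_i\|Wq)\qquad\text{for every }q.\tag{2}$$

## 3 Hardness under a Fixed Channel

Define
$$\beta(\ell,W)=\sup\{b\ge0:\ p\mapsto H(Wp)-bL(p)\text{ is concave}\}.$$
For the identity channel this is the curvature comparison of van Erven et al. (2012).

**Theorem 2.** *If $\mathcal W=\{W\}$, then $R(N)=\ln N/\beta(\ell,W)$ for every $N$.*

*Proof.* Concavity of $H(W\cdot)-bL$ means that $bG\le I$ for every ensemble of mass one. Lemma 1 with $\Psi=H/b$ gives the upper bound.

Now let $b>\beta$, let $\delta>0$ be small, and assume $R(N)<\infty$. A continuous function that satisfies Jensen's inequality for one fixed pair of positive weights $(s,1-s)$ is concave. So for each $s\in(0,1)$, some pair of points has $bG>I$ at these weights. By continuity and compactness, finitely many pairs serve all $s\in[1/N,1-\delta]$, with $G\ge g_0>0$.

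The adversary takes $s=\max_iw_i$. It gives the first point of the pair to a most probable expert and the second to all the others. It stops when $s>1-\delta$.

The regret is at least $g_0T$ times the probability of not having stopped, so this probability tends to zero as $T\to\infty$. The regret is also at least $1/b$ times the expected fall in entropy. Hence
$$bR(N)\ge\ln N-\sup\{H(w):\max_iw_i>1-\delta\}.$$
Let $\delta\to0$ and $b\to\beta$. ∎

**Corollary 3.** *Fix $N$, channels $W,W'$ and $\rho>0$. Then $R_W(N)\le\rho R_{W'}(N)$ for every loss if and only if*
$$\mathrm{KL}(W'p\|W'q)\le\rho\,\mathrm{KL}(Wp\|Wq)\qquad\text{for all }p,q.$$

*Proof.* The Bregman divergence of $-H(W\cdot)$ is $\mathrm{KL}(Wp\|Wq)$. So the condition says that $\rho H(W\cdot)-H(W'\cdot)$ is concave (compare van Dijk, 1997). This implies $\beta(\ell,W)\ge\beta(\ell,W')/\rho$.

Conversely, take $\ell_y(a)=-\sum_zW'(z|y)\ln a_z$ on strictly positive distributions $a$. Its Bayes risk is $H(W'\cdot)$, so $\beta(\ell,W')\ge1$. The assumed comparison gives $\beta(\ell,W)\ge1/\rho$, which is the required concavity. ∎

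With $\rho=1$ this is the less noisy order of Körner and Marton (1977). With $W$ the identity, it says that $W'$ multiplies the regret by at least the reciprocal of its KL contraction coefficient. No larger factor is valid for all losses.

## 4 Hardness under Local Privacy

In this section $\mathcal W$ is any family of $1$-private channels. This includes $\epsilon$-local privacy for $\epsilon\le1$. It also includes the non-homogeneous privacy of Kamalaruban (2018, Section 3.4) when the costs are at most one.

For $W\in\mathcal W$, discard signals of probability zero and put
$$Q_W(u)=\sum_z\frac{(Wu)(z)^2}{W(z|1)}.$$
Privacy gives
$$e^{-1}Q_W(p-q)\le\chi^2(Wp\|Wq)\le e\,Q_W(p-q).\tag{3}$$
For an ensemble define
$$V_W=\sum_iw_iQ_W(p_i-\bar p)=\min_q\sum_iw_iQ_W(p_i-q),\qquad V=\sup_{W\in\mathcal W}V_W.$$
Like $G$, each $V_W$ is homogeneous and nondecreasing in the weights, and obeys the chain rule.

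**Definition 4.** For $k\ge1$ and $g\ge0$, let $\Gamma_k(g)$ be the least $\Gamma\ge0$ such that
$$G\le g+\Gamma V$$
for every uniform ensemble of $2^k$ points. It is $\infty$ if no such $\Gamma$ exists.

Thus $\Gamma_k(g)$ is the regret, above an allowance $g$, that $2^k$ equally plausible experts can cause per unit of information revealed. It is nonincreasing in $g$.

**Lemma 5.**

(a) *$\Gamma_k(g)\le\Gamma_{k+1}(g)$ and $\Gamma_{k+1}(2g)\le3\Gamma_k(g)$.*

(b) *An ensemble of mass one whose weights are all at least $2^{-k}$ has $G\le2g+4\Gamma_k(g)V$.*

(c) *An ensemble of mass one with two points has $G\le4g+8\Gamma_1(g)V$.*

The main result of this section is the following.

**Theorem 6.** *Let*
$$U(T,N)=\inf_{g\ge0}\Big\{gT+\sum_{k=1}^K\Gamma_k(g)\Big\}.$$
*For every loss, every family of $1$-private channels, and all $T,N$,*
$$c\,U(T,N)\le R(T,N)\le C(1+\ln K)\,U(T,N).$$
*Moreover,*
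$$c\sum_{k=1}^K\Gamma_k(0)\le R(N)\le CK\,\Gamma_K(0).\tag{4}$$

We deduce it from two propositions. The second has free parameters, which will remove the factor $1+\ln K$ in all our applications.

### 4.1 Minimax Lower Bound

The adversary keeps the posterior nearly uniform on a shrinking pool of experts. It collects regret of order $\Gamma_k$ for each halving of a pool of size about $2^k$.

**Proposition 7.** *For every $g>0$, $R(T,N)\ge c\min\{gT,\sum_{k\le K}\Gamma_k(g)\}$.*

*Proof.* Fix $B<\infty$ and put $\gamma_k=\min\{\Gamma_k(g)/2,B\}$, a nondecreasing sequence. Whenever $\gamma_k>0$, fix a uniform ensemble $\mathcal E_k$ of $2^k$ points with $G_k>g+\gamma_kV_k$.

Set $k(1)=0$, and $k(r)=\max\{1,\lfloor\log_2r\rfloor-1\}$ for $r\ge2$. Let $\Phi(r)=\sum_{k\le k(r)}\gamma_k$.

The posterior $w$ will be supported on a public pool of $r$ experts, initially all $N$ of them. Put $\kappa=\ln r-H(w)$. At the start of each round we maintain $\kappa<1/32$. The adversary stops when $\Phi(r)=0$.

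**Playing a round.** By Pinsker's inequality, the $\ell_1$ distance from $w$ to the uniform distribution on the pool is less than $1/4$. So more than $r/2$ experts have weights in $[1/(2r),3/(2r)]$.

Let $k=k(r)$, so that $r/4<2^k\le\lfloor r/2\rfloor+1$. Give the points of $\mathcal E_k$ to $2^k$ of these experts. Give the mean of $\mathcal E_k$ to every other expert.

By monotonicity in the weights, the gap of the round is at least $G_k/8\ge g/8$. By (2), (3) and $\mathrm{KL}\le\chi^2$, the expected increase in $\kappa$ is at most $\frac32eV_k$, whichever channel is used.

**Shrinking the pool.** If now $\kappa\ge1/32$, draw $\xi$ uniformly from $(0,w_\theta)$ and publish the new pool $\{i:w_i>\xi\}$. Let $r'$ be its size. The pair $(\theta,\xi)$ has density $\mathbf 1\{0<x<w_i\}$, so the posterior becomes uniform on the new pool.

The density of $\xi$ at $x$ is $\#\{i:w_i>x\}$, which equals $r'$ at $x=\xi$. Compare it with the density $r/(1+rx)^2$. Gibbs' inequality and then Jensen's inequality give
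$$\mathbb E\ln\frac r{r'}\le2\,\mathbb E\ln(1+rw_\theta)=2\kappa+2\,\mathbb E\ln\Big(1+\frac1{rw_\theta}\Big)\le2\kappa+2\ln2.$$
Since $k(r)-k(r')\le1+\log_2(r/r')$ and $\kappa\ge1/32$,
$$\Phi(r)-\mathbb E\Phi(r')\le\gamma_{k(r)}(3+3\kappa)\le100\,\gamma_{k(r)}\kappa.$$

**Summing the regret.** Let $Y=\Phi(r)-100\gamma_{k(r)}\kappa$. It starts at $\Phi(N)$, never exceeds this value, and is zero after stopping. Shrinking the pool does not decrease its expectation. Playing a round decreases its expectation by at most $150e\gamma_kV_k$, which is at most $1200e$ times the gap of the round.

Let $P$ be the probability of not having stopped after $T$ rounds. The expected sum of the gaps is then at least
$$\max\Big\{\frac{gT}{8}P,\ \frac{\Phi(N)}{1200e}(1-P)\Big\}\ge c\min\{gT,\Phi(N)\}.$$
Let $B\to\infty$. Since $K\le k(N)+2$, Lemma 5(a) gives
$$\sum_{k\le K}\Gamma_k(4g)\le13\sum_{k\le k(N)}\Gamma_k(g).$$
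Replacing $g$ by $g/4$ finishes the proof. ∎

### 4.2 Minimax Upper Bound

The learner groups the experts by weight and designs one channel for each group. The potential has a different curvature at each scale of weights.

**Proposition 8.** *Take integers $0=k_0<\dots<k_J=K$, numbers $g_j\ge0$, and $0<\lambda_1\le\dots\le\lambda_J$ with $\sum_j\Gamma_{k_j}(g_j)/\lambda_j\le1$. Then*
$$R(T,N)\le C\Big(T\sum_{j=1}^Jg_j+\sum_{j=1}^J(k_j-k_{j-1})\lambda_j\Big).$$

*Proof.* For $s\ge1$ put $k_{J+s}=K+s$, $g_{J+s}=g_J$ and $\lambda_{J+s}=2^{s/2}\lambda_J$. Write $\Gamma^j=\Gamma_{\min(k_j,K)}(g_j)$. Then $\sum_{j\ge1}\Gamma^j/\lambda_j\le4$.

**Decomposing the gap.** Take an ensemble of $N$ points and mass one. Let
$$B_j=\{i:2^{-k_j}<w_i\le2^{-k_{j-1}}\},\qquad B_{\ge j}=\bigcup_{j'\ge j}B_{j'}.$$
Let $\tau_j$ be the mass of $B_{\ge j}$. Then $\tau_{J+s}\le2^{1-s}$, and only finitely many $\tau_j$ are nonzero.

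Let $\mathcal P_j$ consist of the means of $B_j$ and $B_{\ge j+1}$, weighted by their masses. The chain rule gives $G=\sum_j[G(B_j)+G(\mathcal P_j)]$.

After normalization, the weights in $B_j$ are at least $2^{-k_j}$ if $j\le J$. They are at least $1/(2N)\ge2^{-K-1}$ if $j>J$. In both cases Lemma 5 gives
$$G(B_j)\le4g_j\tau_j+12\Gamma^jV(B_j),\qquad G(\mathcal P_j)\le4g_j\tau_j+8\Gamma^jV(\mathcal P_j).$$
Both $V_W(B_j)$ and $V_W(\mathcal P_j)$ are at most
$$S_j(W)=\sum_{i\in B_{\ge j}}w_iQ_W(p_i-\bar p).$$
Choose $W_j$ attaining at least half of $\sup_WS_j(W)$. Then
$$G\le24\sum_{j\le J}g_j+40\sum_j\Gamma^jS_j(W_j).\tag{5}$$

**The potential.** Let $I_j=[e^{-1}2^{-k_j},\,e2^{-k_{j-1}}]$, and define
$$\Lambda=\sum_j\lambda_j\mathbf 1_{I_j},\qquad\psi(x)=\int_0^\infty\min(x,s)\,\Lambda(s)\frac{ds}s,\qquad\Psi(w)=\sum_i\psi(w_i).$$
The function $\Lambda$ is integrable. So $\psi$ is continuous, nonnegative and concave, with $-\psi''(x)=\Lambda(x)/x$ almost everywhere. Also
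$$\max\Psi=N\psi(1/N)\le\sum_{j\le J}\lambda_j\big((k_j-k_{j-1})\ln2+2\big)+2e\lambda_J\sum_{s\ge1}2^{-s/2}.\tag{6}$$

Let $i\in B_j$ and use any $W\in\mathcal W$. The ratio $w_i'/w_i$ lies in $[1/e,e]$, has mean one, and has variance $\chi^2(Wp_i\|W\bar p)$. Between $w_i$ and $w_i'$ we have $-\psi''\ge\lambda_j/(ew_i)$. By Taylor's formula and (3),
$$\psi(w_i)-\mathbb E\psi(w_i')\ge\frac{\lambda_j}{2e^2}\,w_iQ_W(p_i-\bar p).$$
Since the $\lambda_j$ are nondecreasing, using $W_j$ lowers $\Psi$ in expectation by at least $\lambda_jS_j(W_j)/(2e^2)$.

For each $j$ with $\tau_j>0$, choose $W_j$ with probability $\Gamma^j/(4\lambda_j)$. Use any channel with the remaining probability. Then (5) gives
$$G\le24\sum_{j\le J}g_j+320e^2\big(\Psi(w)-\mathbb E\Psi(w')\big).$$
Apply Lemma 1 to $320e^2\Psi$ and use (6). ∎

*Proof of Theorem 6.* If $U>0$, take $g=U/(2T)$. Then $\sum_k\Gamma_k(g)\ge U/2$, so Proposition 7 gives $R(T,N)\ge cU$. Letting $T\to\infty$ and then $g\downarrow0$ in that proposition gives the left side of (4).

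For the upper bound, fix $g$ with $\Gamma_K(g)<\infty$ and take
$$J=\lfloor\log_2K\rfloor+1,\qquad k_j=K+1-2^{J-j},\qquad g_j=g,\qquad\lambda_j=J\Gamma_{k_j}(g)+\delta.$$
Set $k_{J+1}=K+1$. Then $k_j-k_{j-1}\le2(k_{j+1}-k_j)$, and monotonicity in $k$ gives
$$\sum_j(k_j-k_{j-1})\Gamma_{k_j}(g)\le2\sum_{k\le K}\Gamma_k(g).$$
Apply Proposition 8 and let $\delta\downarrow0$. The choice $J=1$, $g_1=0$ gives the right side of (4). ∎

## 5 Losses with Constant Regret

Now let $\mathcal W$ consist of all $\epsilon$-private channels, with $0<\epsilon\le1$. For an ensemble put
$$\sigma^2=\max_{f\in[-1,1]^n}\sum_iw_i\langle f,p_i-\bar p\rangle^2.$$
The maximum is attained on $\{-1,1\}^n$, and
$$\epsilon^2\sigma^2/9\le V\le3\epsilon^2\sigma^2.\tag{7}$$
The upper bound holds because $|W(z|y)/W(z|1)-1|\le(e-1)\epsilon$. For the lower bound use the $\epsilon$-private channel $W(\pm|y)=(1\pm\epsilon f_y/3)/2$.

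The *smoothness constant* $M\in[0,\infty]$ is the least number such that
$$L(q)-\tfrac12\big(L(q+u)+L(q-u)\big)\le M\|u\|_1^2\qquad\text{whenever }q\pm u\in\Delta^n.$$

**Lemma 9.** *If $M<\infty$, there is a proper loss $\ell^*:\Delta^n\to\mathbb R^n$ with Bayes risk $L$ such that, for all $p,q$,*
$$\|\ell^*(p)-\ell^*(q)\|_\infty\le4M\|p-q\|_1,$$
$$0\le D(p,q):=\langle p,\ell^*(q)-\ell^*(p)\rangle\le M\|p-q\|_1^2.$$

In this case $G=\sum_iw_iD(p_i,\bar p)$. Let $M_{\mathrm H}$ be the least constant such that, for each $q$, there are vectors $\phi_1,\dots,\phi_n$ in the unit ball of a Hilbert space with
$$D(p,q)\le M_{\mathrm H}\Big\|\sum_y(p_y-q_y)\phi_y\Big\|^2\qquad\text{for all }p.\tag{8}$$
Set $M_{\mathrm H}=\infty$ if $M=\infty$. The squared norm in (8) is the divergence of a kernel score with kernel bounded by one. For example, the square loss has $M_{\mathrm H}\le1$ for every $n$.

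**Theorem 10.**

(a) *For every loss and every $N$,*
$$cM\ln N\le\epsilon^2R(N)\le CM\frac N{\ln N}.$$
*In particular, constant regret is possible if and only if $M<\infty$, and $R(2)\asymp M/\epsilon^2$.*

(b) *For every $N$ there is a loss with $0<M<\infty$ and $\epsilon^2R(N)\ge cMN/\ln N$.*

(c) *For every loss,*
$$cM_{\mathrm H}\le\liminf_{N\to\infty}\frac{\epsilon^2R(N)}{\ln N}\le\sup_N\frac{\epsilon^2R(N)}{\ln N}\le CM_{\mathrm H}.$$

The elementary estimate for a uniform ensemble of $m$ points is $G\le Mm\sigma^2$. Part (a) rests on the fact that this always improves by a logarithm.

**Proposition 11.** *If $M<\infty$, every uniform ensemble of $m\ge2$ points satisfies $G\le CM\sigma^2m/\ln m$.*

*Proof of Theorem 10.* Let $M_k$ be the least constant with $G\le M_k\sigma^2$ for uniform ensembles of $2^k$ points. Then $M=M_1\le M_2\le\cdots$, and $\Gamma_k(0)\asymp M_k/\epsilon^2$ by (7).

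(a) The lower bound follows from (4). For the upper bound, Proposition 11 gives $\Gamma_k(0)\le CM2^k/(k\epsilon^2)$. The case $M=0$ is covered by (4). Otherwise apply Proposition 8 with
$$k_j=j,\qquad g_j=0,\qquad\lambda_j=\frac{AM\,2^{(j+K)/2}}{K\epsilon^2}.$$
The sum $\sum_{j\le K}2^{(j-K)/2}K/j$ is bounded, so the hypothesis holds for a large absolute constant $A$. Finally $\sum_j\lambda_j\le CM2^K/(K\epsilon^2)$.

(b) Let $m=2^K$ and $\eta=4\ln m$. Take outcomes $y\in\{-1,1\}^m$, actions $a\in\Delta^m$, and the entropy-regularized linear loss
$$\ell_y(a)=1-\langle a,y\rangle+\frac{\ln m-H(a)}\eta.$$
Its Bayes risk is
$$L(p)=1-\frac1\eta\ln\Big(\frac1m\sum_je^{\eta\,\mathbb E_py_j}\Big).$$
The second derivative of $-L$ in direction $u$ is $\eta$ times a variance of numbers bounded by $\|u\|_1$. Hence $M\le\eta/2$.

Let $p_i$ be uniform on $\{y:y_i=1\}$. Then $L(\bar p)=1-1/m$ and $L(p_i)\le1/4$, so $G\ge1/4$. With $\upsilon$ uniform on the cube, $\langle f,p_i-\upsilon\rangle=\mathbb E_\upsilon[f(y)y_i]$. Bessel's inequality therefore gives $\sigma^2\le1/m$. Thus $M_K\ge m/4\ge Mm/(8\ln m)$, and (4) applies.

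(c) We may assume $M<\infty$. By (4), it suffices to show that $M_\infty=\sup_kM_k$ satisfies $\frac2\pi M_\infty\le M_{\mathrm H}\le2M_\infty$.

For the first inequality, take the vectors in (8) at $q=\bar p$, and write $\phi(u)=\sum_yu_y\phi_y$. Let $\xi$ be a standard Gaussian vector in their span, and put $f_y=\|\phi_y\|\operatorname{sign}\langle\xi,\phi_y\rangle$. Then
$$\mathbb E\big[\langle f,u\rangle\langle\xi,\phi(u)\rangle\big]=\sqrt{2/\pi}\,\|\phi(u)\|^2.$$
By Cauchy–Schwarz, $\|\phi(u)\|^2\le\frac\pi2\mathbb E\langle f,u\rangle^2$. This is Grothendieck's Gaussian argument. It gives $G\le\frac\pi2M_{\mathrm H}\sigma^2$.

For the second inequality, dyadic approximation of the weights shows that $G\le M_\infty\sigma^2$ for every ensemble. Fix $q$. Every ensemble of mass one then satisfies
$$\sum_iw_iD(p_i,q)=G+D(\bar p,q)\le2M_\infty\max_f\sum_iw_i\langle f,p_i-q\rangle^2.$$
By the minimax theorem, for any finite set of points $p$ there is a law of $f\in\{-1,1\}^n$ with
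$$D(p,q)\le2M_\infty\,\mathbb E\langle f,p-q\rangle^2$$
on that set. By compactness, one law works for all $p$. Take $\phi_y$ to be the random variable $f_y$ in $L_2$ of this law. ∎

**Remark (the canonical link).** Suppose $L$ is twice continuously differentiable in the interior of the simplex, with negative definite Hessian $\mathsf H L$. The differential criterion for $\alpha$-exp-concavity under the canonical link (Kamalaruban, 2018, Section 4.2) is equivalent to
$$\alpha\,(e_y-p)'\,(-\mathsf HL(p))\,(e_y-p)\le1\qquad\text{for all }y\text{ and all interior }p.$$
We have $\|e_y-p\|_1\le2$, and $u=\sum_yu_y(e_y-p)$ whenever $\sum_yu_y=0$. So the best $\alpha$ satisfies $2M\le1/\alpha\le8M$. Such a loss therefore has constant private regret exactly when it meets this criterion for some $\alpha>0$, and $R(2)\asymp1/(\alpha\epsilon^2)$.

**Remark (the price of privacy).** By Pinsker's inequality and Theorem 2, the regret without privacy is at most $2M\ln N$. For the loss in (b), privacy thus costs a factor of at least $cN/(\epsilon^2\ln^2N)$. The contraction coefficient accounts only for the factor $\epsilon^{-2}$.

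## 6 Examples

### 6.1 Log Loss

Let $\ell_y(a)=-\ln a_y$ on strictly positive distributions $a$, so that $L=H$. This loss is mixable, but $M=\infty$.

**Theorem 12.** *Let $S=\min(N,n)\ln(e+N/n)$. Under $\epsilon$-local privacy with $\epsilon\le1$, log loss has*
$$R(T,N)\asymp\frac{\sqrt{ST}}\epsilon\qquad\text{for }T\ge S/\epsilon^2.$$
*The upper bound holds for all $T$.*

*Proof.* We first show that $\Gamma_k(g)\asymp\min(2^k,n)/(g\epsilon^2)$ for $0<g\le1/8$, and that the upper estimate holds for all $g>0$.

**Upper estimate.** Take a uniform ensemble of $m=2^k$ points. Put $u_i=p_i-\bar p$ and $s_y^2=\frac1m\sum_iu_i(y)^2$. The gap is the mutual information between the index and the outcome. Since $\mathrm{KL}\le\ln(1+\chi^2)$,
$$G\le\sum_y\bar p_y\ln(1+s_y^2/\bar p_y^2)\le\sum_ys_y.$$
Uniformly random signs $f$ show that $\sum_ys_y^2\le\sigma^2$, so $\sum_ys_y\le\sqrt n\,\sigma$. For a standard Gaussian $\xi\in\mathbb R^m$ we also have
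$$\sqrt{2m/\pi}\sum_ys_y=\mathbb E\Big\|\sum_i\xi_iu_i\Big\|_1\le\sqrt m\,\sigma\,\mathbb E\|\xi\|_2\le m\sigma.$$
Hence $G\le\sqrt{2\min(m,n)}\,\sigma\le g+\min(m,n)\sigma^2/(2g)$. Now use (7).

**Lower estimate.** Let $r$ be the largest power of two with $2r\le2^k$ and $r<n$. Then $r\ge\min(2^k,n)/2$. Let $(h_{iy})$ be a Hadamard matrix of order $r$, and let $\delta=4g$. Define $2r$ points by
$$p_{i,\pm}(y)=\frac\delta r(1\pm h_{iy})\qquad(y\le r),$$
with the remaining mass on outcome $r+1$.

Each outcome $y\le r$ rules out half the points, so $G\ge\delta\ln2\ge2g$. Orthogonality gives $\sigma^2\le4\delta^2/r$. By (7) and Lemma 5(a), $\Gamma_k(g)\ge r/(192g\epsilon^2)$.

**The regret.** We have $\sum_{k\le K}\min(2^k,n)\asymp S$. Proposition 7 with $g=\sqrt{S/T}/(8\epsilon)$ gives the lower bound.

For the upper bound put $d=\min(K,\lceil\log_2n\rceil)$. In Proposition 8 take, for $j\le d$,
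$$k_j=j,\qquad g_j=2^{(j-d)/2}g,\qquad\lambda_j=\frac{A\,2^{(j+3d)/4}}{g\epsilon^2}.$$
If $d<K$, add $k_{d+1}=K$, $g_{d+1}=g$ and $\lambda_{d+1}=\lambda_d$. For $j\le d$ the ratio $\Gamma_{k_j}(g_j)/\lambda_j$ is at most $C2^{(j-d)/4}/A$, and the added ratio is at most $C/A$. So the hypothesis holds for a large absolute constant $A$. We obtain
$$R(T,N)\le C\Big(gT+\frac S{g\epsilon^2}\Big),$$
and it remains to optimize over $g$. ∎

### 6.2 Square Loss with Prioritized Privacy

Kamalaruban (2018) singles out one secret, say outcome $1$, through the constraints $W(z|y)\le e^{\epsilon_{yy'}}W(z|y')$. Here $\epsilon_{1y}=b\epsilon$ and $\epsilon_{y1}=(1-b)\epsilon$ for $y\ne1$, and the other off-diagonal costs are $\epsilon/2$. Assume $0<b<1$ and $\epsilon\le1$.

**Corollary 13.** *Under these constraints, the square loss $\ell_y(a)=\|a-e_y\|_2^2$ on $\Delta^n$ has*
$$R(N)\asymp\frac{\ln N}{b(1-b)\epsilon^2}.$$

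*Proof.* Write $v=b(1-b)\epsilon^2$. Let $\xi_1=0$, and for $y\ne1$ let $\xi_y\in\{-b,1-b\}$ have mean zero. The channel $W(\xi|y)=\mathbb P(\xi)(1+\epsilon\xi_y/4)$ meets the constraints.

Let $u$ have zero sum. Independent $\xi_y$ give $Q_W(u)=\frac v{16}\sum_{y\ne1}u_y^2$. Equal $\xi_y$ give $Q_W(u)=\frac v{16}u_1^2$. Since $G=\sum_iw_i\|p_i-\bar p\|_2^2$, we get $\Gamma_k(0)\le32/v$ for all $k$.

Conversely, under $W(\cdot|1)$ the ratio $W(z|2)/W(z|1)$ has mean one and lies in $[e^{-b\epsilon},e^{(1-b)\epsilon}]$. Its variance is at most $(1-e^{-b\epsilon})(e^{(1-b)\epsilon}-1)\le2v$. The uniform ensemble $\{e_1,e_2\}$ then gives $\Gamma_1(0)\ge1/v$. Apply (4). ∎

## 7 Conclusion

Under a fixed channel, two experts determine the whole constant-regret problem, because $R(N)=R(2)\log_2N$. Under local privacy, two experts still decide whether constant regret is possible. However, $R(N)/R(2)$ ranges in order from $\ln N$ to $N/\ln N$, and the coefficients $\Gamma_k$ locate a given loss within this range.

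The following questions remain open:

- Theorem 6 leaves a factor $O(\log\log N)$ in general. We do not know whether it can be removed.
- Our lower bounds use an adversary that sees the public transcript. It would be useful to know when an oblivious adversary suffices.
- We assumed $\epsilon\le1$. For large $\epsilon$, one signal can move a weight across many scales, and the potential argument would have to change.
- The strategies come from a minimax theorem, and we make no claim about their running time.

## 8 Appendix

### 8.1 Proofs

*Proof.* **(Lemma 1)** Call $x\in\mathbb R^N$ admissible if $\langle w,x\rangle\ge\Psi(w)$ for all $w\in\Delta^N$. Admissible vectors are nonnegative. By concavity and continuity, $\Psi(w)$ is the infimum of $\langle w,x\rangle$ over admissible $x$.

Fix an admissible $x$, advice $(a^i)$ and $\delta>0$. Consider a game in which the learner chooses $(A,W)$ and an admissible vector $x'(z)$ for each signal. The opponent chooses $(i,y)$. The payoff is
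$$\mathbb E\big[\ell_y(A)-\ell_y(a^i)+x_i'(Z)\big]-x_i.$$

A mixed strategy of the opponent is an ensemble $(w,p)$. Against it, choose $A$ within $\delta$ of optimal for $\bar p$, choose $W$ as in the hypothesis, and choose $x'$ with $\langle w',x'\rangle\le\Psi(w')+\delta$. The payoff is at most
$$G+\mathbb E\Psi(w')-\Psi(w)+2\delta\le g+2\delta.$$
The opponent has finitely many pure strategies. By the minimax theorem, one finitely supported strategy of the learner has payoff at most $g+3\delta$ for all $(i,y)$.

Start from $x=(\max\Psi,\dots,\max\Psi)$, play this strategy in each round, and replace $x$ by $x'(Z)$. Summing over the rounds bounds the regret to each expert by $(g+3\delta)T+\max\Psi$. ∎

*Proof.* **(Lemma 5)** (a) Duplicating each point gives the first inequality. For the second, divide a uniform ensemble of $2^{k+1}$ points into two halves. Each half has gap at most $g/2+\Gamma_k(g)V$. The two means have gap at most $g+\Gamma_1(g)V$. Add these by the chain rule.

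(b) Round each $2^kw_i\ge1$ up or down so that the results sum to $2^k$. This yields a uniform ensemble with repeated points, in which each weight has changed by a factor in $[1/2,2]$. Use the monotonicity of $G$ and $V$ in the weights.

(c) Let the points be $p_0,p_1$. Let $h(s)$ be their gap at weights $(1-s,s)$, and put $v=\Gamma_1(g)\sup_WQ_W(p_1-p_0)$. Apply Definition 4 to $p_0$ and $p_0+2s(p_1-p_0)$. This gives
$$h(s)\le\tfrac12h(2s)+g+s^2v\qquad(s\le\tfrac12).$$
Since $h(1)=0$, iteration gives $h(2^{-k})\le2g+2^{-k}v$. For $2^{-k-1}<s\le2^{-k}$ with $k\ge1$, concavity gives
$$h(s)\le2h(2^{-k})\le4g+4sv\le4g+8s(1-s)v.$$
The case $s>1/2$ is symmetric. ∎

*Proof.* **(Lemma 9)** On a slightly smaller simplex, convolve $L$ with a smooth probability kernel. This preserves concavity and the inequality defining $M$. The Hessian $\mathsf H$ of the result satisfies $0\le-u'\mathsf Hu\le2M\|u\|_1^2$ for zero-sum $u$. By Cauchy–Schwarz, $|u'\mathsf Hv|\le2M\|u\|_1\|v\|_1$ for zero-sum $u,v$. The gradients are therefore uniformly Lipschitz, and in the limit $L$ is differentiable in the interior.

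Put $\ell_y^*(p)=L(p)+\langle\nabla L(p),e_y-p\rangle$. By concavity this loss is proper, with Bayes risk $L$. For the smoothed function, the derivative of $\ell^*_y$ along $u$ is $u'\mathsf H(e_y-p)$, which is at most $4M\|u\|_1$ in absolute value. Taylor's formula gives the bound on $D$. Both bounds pass to the limit and extend to the boundary by continuity. ∎

*Proof.* **(Proposition 11)** We construct a weighted Poisson sample with two properties. When it is drawn from $p_i$, the best fit to it improves on $\ell^*(\bar p)$ by about $D(p_i,\bar p)$ or more. When it is drawn from $\bar p$, smoothness keeps that improvement small. If $i$ is random, the two sampling laws are close, and this forces the gap to be small.

Write $q=\bar p$, $u_i=p_i-q$ and $S=m\sigma^2$, so that $\|u_i\|_1^2\le S$. We may assume $M,S>0$. Outcomes with $q_y=0$ play no part and are omitted.

We use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that if a linear map $A$ from $\mathbb R^n$ to a Hilbert space satisfies $\|Af\|^2\le S\|f\|_\infty^2$ for all $f$, then some probability vector $\mu$ satisfies $\|Af\|^2\le\frac\pi2S\sum_y\mu_yf_y^2$ for all $f$. Mixing $\mu$ with the uniform distribution, we obtain a strictly positive $\mu$ with
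$$\sum_i\langle f,u_i\rangle^2\le2S\sum_y\mu_yf_y^2\qquad\text{for all }f.\tag{9}$$

Set $\tau=\ln m/(4S)$ and $t_y=\tau q_y/\mu_y$. Then $\sum_yq_y/t_y=1/\tau$. Under $\mathbb P_p$, let $X$ have independent coordinates, with $t_yX_y$ Poisson of mean $t_yp_y$. Define
$$F(X)=\max_p\langle X,\ell^*(q)-\ell^*(p)\rangle\ge0.$$
By properness the maximum is attained at $\widehat X=X/\|X\|_1$, where we set $\widehat0=q$.

**The two laws are close.** Let $\bar{\mathbb P}=\frac1m\sum_i\mathbb P_{p_i}$ and $B_{ij}=\tau\sum_yu_i(y)u_j(y)/\mu_y$. By (9), the operator norm satisfies $\|B\|\le2S\tau=\frac12\ln m$. Also $\sum_{ij}B_{ij}=0$ and $\sum_{ij}B_{ij}^2\le m\|B\|^2$. The usual second moment computation for Poisson likelihood ratios gives
$$\chi^2(\bar{\mathbb P}\|\mathbb P_q)=\frac1{m^2}\sum_{ij}e^{B_{ij}}-1\le\frac{e^{\|B\|}\|B\|^2}{2m}\le\frac{\ln^2m}{8\sqrt m}.$$
In particular $\mathrm{TV}(\bar{\mathbb P},\mathbb P_q)\le C/\ln m$.

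**Sampling from $q$.** We use a leave-one-out stability argument. Write $X^y=X+e_y/t_y$. The Poisson law satisfies $\mathbb E_q[X_yh(X)]=q_y\mathbb E_qh(X^y)$ for bounded $h$. Together with $\langle q,\ell^*(q)\rangle\le\langle q,\ell^*(\widehat X)\rangle$, this gives
$$\mathbb E_qF=\sum_yq_y\,\mathbb E_q\big[\ell_y^*(q)-\ell_y^*(\widehat{X^y})\big]\le\sum_yq_y\,\mathbb E_q\big[\ell_y^*(\widehat X)-\ell_y^*(\widehat{X^y})\big].$$
The distance $\|\widehat X-\widehat{X^y}\|_1$ is always at most $2$. It is at most $4/t_y$ when $\|X\|_1\ge1/2$. The variable $\|X\|_1$ has mean one and variance $1/\tau$, so it is below $1/2$ with probability at most $4/\tau$. By Lemma 9,
$$\mathbb E_qF\le4M\Big(\frac4\tau+\frac8\tau\Big)=\frac{48M}\tau.$$

**Sampling from $p_i$.** We have $F(X)\ge Z_i:=\langle X,\ell^*(q)-\ell^*(p_i)\rangle$. Under $\mathbb P_{p_i}$, the mean of $Z_i$ is $D_i=D(p_i,q)\le MS$. By Lemma 9 its variance is at most $16M^2S\sum_yp_i(y)/t_y$. Since $D_i\le MS$,
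$$(Z_i-2MS)_+\le\frac{(Z_i-D_i)^2}{4MS}.$$
Taking expectations and averaging over $i$ gives
$$\bar{\mathbb E}\min(F,2MS)\ge G-\frac{4M}\tau.$$

The function $\min(F,2MS)$ takes values in $[0,2MS]$. The three estimates therefore give
$$G\le\frac{52M}\tau+2MS\cdot\mathrm{TV}(\bar{\mathbb P},\mathbb P_q)\le\frac{CMS}{\ln m}.\qquad∎$$
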